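# Asymptotically Sharp Step-Size Limits for Sliding-Window Kernel Regression over Graphs with I.I.D. Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the stability of mini-batch gradient kernel regression over graphs (MGKRG), whose mini-batch is a window of $b$ samples that advances by one sample per update. The available step-size conditions treat the parameters as independent of the current window and discard higher powers of the step size. We remove both approximations for i.i.d. samples, bounded features and a fixed graph. First, we determine the limit, as $b\to\infty$, of the critical step size for mean-square stability. It is given by a relative-entropy formula, with error bounds independent of the feature dimension. Second, for every $b\ge2$, we give an explicit stability condition that uses only the feature bound and the largest eigenvalue $\lambda$ of the feature correlation matrix. Without ridge regularization and for large $b$, this condition is optimal up to a factor $1+O(\sqrt{\log b/b})$, uniformly in $\lambda$. In that setting, for small $\lambda$ and $b\gg\log(1/\lambda)$, the largest step size that can be guaranteed is of order $\log(1/\lambda)$, whereas the earlier analysis predicts $1/\lambda$. A logarithmic obstruction also applies to convergence in the mean.**

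***Index Terms*—kernel regression on graphs, random Fourier features, sliding window, mean-square stability, relative entropy**

## I. Introduction

Kernel regression over graphs learns a map from arbitrary inputs to signals that are smooth on a given graph. Random Fourier features (RFF) [2] make this problem finite-dimensional. Elias, Gogineni, Martins and Werner [1] used them to derive the MGKRG, which takes a gradient step on the $b$ most recent samples whenever a new sample arrives. Let $\lambda$ be the largest eigenvalue of the feature correlation matrix, $\alpha$ the ridge parameter, and $\sigma=1+\beta\lambda_{\max}(L)$ the factor due to the graph penalty. Theorems 1 and 2 of [1] give the step-size conditions

$$\mu<\frac{2}{\alpha+\sigma\lambda}\quad\text{(mean)},\qquad \mu<\frac{1}{\alpha+\sigma\lambda}\quad\text{(mean square)}.\tag{1}$$

Both assume that the parameters are independent of the current window, although $b-1$ of its samples have already been used to compute them. The second also neglects terms of order $\mu^2$.

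Stability is well understood when each update uses a fresh batch. Défossez and Bach [3] analyze single samples, and Jain *et al.* [4] analyze mini-batches. Mulayoff and Michaeli [5] give the exact mean-square threshold for independent batches, and Valeyre [6] gives an explicit solution for Gaussian inputs. For bounded features, the threshold tends to the first bound in (1) as the batch grows. These results do not apply to overlapping windows.

For dependent updates, data-reusing filters have been studied through energy relations [7]. Exact expectation analysis [8] avoids the independence assumption, but the size of its model grows rapidly with the memory. Stability theorems for Markovian stochastic approximation [9], [10] give sufficient conditions for small step sizes. We are not aware of a published sharp threshold for the sliding window. If the features satisfy $\|z\|^2\le\kappa$, the elementary guarantee is $\mu<2/(\alpha+\sigma\kappa)$, which can be far below (1).

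This work determines where the limit lies for i.i.d. samples with bounded features of law $P$. The main result, Theorem 2, shows that the critical step size for mean-square stability converges, as $b\to\infty$, to

$$\mu_\infty=\inf_Q\ \frac{1+e^{\mathrm{KL}(Q\|P)/2}}{\alpha+\sigma\lambda_{\max}(\mathrm E_Q[zz^{\mathrm T}])},\tag{2}$$

where $Q$ ranges over probability laws. The first bound in (1) is the single term $Q=P$. The other terms describe long atypical stretches of data. When the window slides, such a stretch costs the relative entropy of only one sample per update.

Theorem 3 gives an explicit sufficient condition for every $b\ge2$ in terms of $\lambda$ and $\kappa$. For $\alpha=0$ and large $b$, it is optimal up to a factor $1+O(\sqrt{\log b/b})$. When $\alpha=0$ and $b\gg\log(\kappa/\lambda)\gg1$, it reduces to $\mu\approx1.80\log(\kappa/\lambda)/(\sigma\kappa)$. Theorem 1 shows that, for $b\ge\lceil\log(\kappa/\lambda)\rceil$, the logarithm cannot be avoided even for convergence in the mean.

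The balance between growth and relative entropy is a classical large-deviation principle [11]. The work here lies in proving it for noncommuting, overlapping updates, with bounds independent of the dimension and of the smallest eigenvalue.

Section II formulates the problem, Section III contains the convergence analysis, Section IV discusses its scope, and Section V concludes.

*Mathematical notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and $(x)_+=\max(x,0)$. Logarithms are natural and $\mathrm{KL}$ is relative entropy. For a law $Q$, we write $R_Q=\mathrm E_Q[zz^{\mathrm T}]$ and $\lambda(Q)=\lambda_{\max}(R_Q)$. The constants $c$, $C$ and those in $O(\cdot)$ are universal.

## II. Background and Problem Formulation

### A. The Sliding-Window Recursion

Let $L$ be the Laplacian of an undirected graph with $K$ nodes. Let $z_n\in\mathbb R^D$ be the feature vector and $t_n\in\mathbb R^K$ the target at time $n$. With $\alpha,\beta\ge0$ and $b\ge2$, the MGKRG update [1, eq. (31)] is

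$$H_{n+1}=(1-\mu\alpha)H_n-\mu R_nH_n(I+\beta L)+\frac\mu b\sum_{j=n-b+1}^nz_jt_j^{\mathrm T},\qquad R_n=\frac1b\sum_{j=n-b+1}^nz_jz_j^{\mathrm T}.\tag{3}$$

The initial matrix $H_1$ is deterministic, and the first window is full. We make the following assumptions.

- **B1**: The pairs $(z_n,t_n)$, $n\in\mathbb Z$, are i.i.d., and $\mathrm E\|t_n\|^2<\infty$.
- **B2**: The law $P$ of $z_n$ is supported on $\{\|z\|^2\le\kappa\}$, and $R_P$ is nonsingular.
- **B3**: The graph is fixed.

For RFF we condition on the random frequencies and phases, and may take $\kappa=2$. If $R_P$ is singular, we work on its range, which the zero-initialized algorithm never leaves. We write $\lambda=\lambda(P)$ and $\rho=\lambda/\kappa$.

For $0<\rho<1$, the *two-point law* $P_\rho$ has $D=1$, with $z=\sqrt\kappa$ with probability $\rho$ and $z=0$ otherwise. With $\kappa=2$, it is produced by one Fourier feature and two input values.

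### B. Stability

Diagonalize $I+\beta L$. The difference of two runs of (3) on the same data splits into modes

$$h_{n+1}=A_nh_n,\qquad A_n=I-\mu(\alpha I+\sigma_iR_n),\qquad \Phi_n=A_n\cdots A_1,$$

where $\sigma_i\in[1,\sigma]$ is an eigenvalue of $I+\beta L$. The MGKRG is *stable* if $\mathrm E\|\Phi_n\|^2\to0$ in every mode. It *diverges* if $\mathrm E\|\Phi_n\|^2$ grows exponentially in the mode $\sigma_i=\sigma$. In that case $\mathrm E\|H_n\|^2$ is unbounded for some initialization. The *critical step size* is the supremum of those $\mu_0$ for which all $\mu\in(0,\mu_0)$ are stable.

**Lemma 1.** If the MGKRG is stable, then (3) has a stationary solution $H_n^\circ$ with finite second moment, and $\mathrm E\|H_n-H_n^\circ\|^2\to0$ geometrically.

*Proof.* Let $a_n=\mathrm E\|\Phi_n\|^2$, and let $M\ge1$ bound $\|A_n\|$. Updates at least $b$ steps apart use disjoint samples, so $a_{n+b-1+m}\le M^{2b}a_na_m$. Hence $a_n\to0$ implies geometric decay.

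The forcing term $f_s$ of a mode depends only on samples up to time $s$. It is therefore independent of $A_{n-1}\cdots A_{s+b}$, and the series $\sum_{s<n}A_{n-1}\cdots A_{s+1}f_s$ converges in mean square. It defines $H_n^\circ$. The same independence argument applies to the initial difference $H_1-H_1^\circ$. □

## III. Convergence Analysis

Assumptions **B1**–**B3** hold throughout this section.

### A. First-Order Analysis

**Theorem 1.** Let $P=P_\rho$, $m=\lceil\log(1/\rho)\rceil$ and $b\ge m$. In the mode $\sigma_i=\sigma$, the set of $\mu>0$ for which $\mathrm E[\Phi_n]$ is bounded in $n$ has Lebesgue measure at most $8em/(\sigma\kappa)$.

*Proof.* The expectation $\mathrm E[\Phi_n]$ is a polynomial of degree $n$ in $\mu$. Its leading coefficient has modulus $a_n=\mathrm E\prod_{t\le n}(\alpha+\sigma R_t)$.

Consider the event that $z_j\neq0$ for all multiples $j$ of $m$ in $[2-b,n]$. Its probability is at least $\rho^{b+1}e^{-n}$. On this event, $R_t\ge\kappa\lfloor b/m\rfloor/b\ge\kappa/(2m)$ for $1\le t\le n$. Thus $\liminf a_n^{1/n}\ge\sigma\kappa/(2em)$.

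Pólya's inequality [12] states that a real polynomial of degree $n$ with leading coefficient $\pm a_n$ has modulus at most $M$ on a set of measure at most $4(M/2a_n)^{1/n}$. So $\{\mu:\sup_n|\mathrm E\Phi_n|\le M\}$ has measure at most $8em/(\sigma\kappa)$. Let $M\to\infty$. □

*Remark 1.* For $\alpha=0$, the first condition in (1) describes an interval of length $2/(\sigma\kappa\rho)$. When $\rho$ is small, the mean is unbounded on most of that interval.

### B. A Single-Window Condition

The next lemma reduces stability to one moment of one window. Let $m_t=\mu(\alpha+\sigma\lambda_{\max}(R_t))$.

**Lemma 2.** Suppose that, for every $z$ in the support of $P$,

$$\mathrm E\big[(m_b-1)_+^{2b}\,\big|\,z_1=z\big]\le(4b)^{-7}.\tag{4}$$

Then the MGKRG is stable, and $\mathrm E\|\Phi_nh\|^2\le\frac32\|h\|^2$ for all $n$ and $h$ in every mode.

*Proof.* Fix a mode and $h_1=h$. Put $y_j=\sqrt{\mu\sigma_i/b}\,z_j$ and

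$$M_t=I-A_t=\mu\alpha I+\sum_{j=t-b+1}^ty_jy_j^{\mathrm T},\qquad q_t=h_t^{\mathrm T}M_th_t,\qquad g_t=\max(1,m_t-1).$$

Then $\|M_t\|\le m_t\le2g_t^2$ and $\|A_t\|\le g_t$. Condition (4) forces $\mu(\alpha+\sigma\|z\|^2/b)<2$ on the support, so $m_t\le2b$.

Call a time $t\ge1$ *bad* if $m_t>2-1/b$, and let $w_t=g_t^{2b}\mathbf 1\{t\text{ bad}\}$. Since $(1-1/b)^{-2b}\le16$, condition (4) bounds the expectation of $w_t$, given any one sample, by $\pi_0=1/(1024b^7)$. From $M_t^2\preceq m_tM_t$ we obtain the energy inequality

$$\|h_{t+1}\|^2\le\|h_t\|^2-q_t/b+2b\,q_t\mathbf 1\{t\text{ bad}\}.\tag{5}$$

We show that, on average, the bad times return at most half of the dissipated energy.

*Step 1: a pathwise bound.* Let $s\le t$ and $V\ge\max_{s\le u\le t}h_s^{\mathrm T}M_uh_s$. The vectors $d_u=h_u-h_s$ satisfy $d_{u+1}=A_ud_u-M_uh_s$. Hence $\|d_{u+1}\|\le g_u(\|d_u\|+\sqrt{2V})$. Combining this with $\sqrt{q_t}\le\sqrt V+\sqrt{m_t}\|d_t\|$ gives

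$$q_t\le(2(t-s)+1)^2\,V\prod_{u=s}^tg_u^2.\tag{6}$$

*Step 2: disjoint windows.* Let $t$ be bad. Let $t_0$ be the earliest bad time joined to $t$ by a chain of bad times with gaps at most $b$. Set $s=\max(1,t_0-b)$, so that $g_u=1$ for $s\le u<t_0$.

Some residue class modulo $b$ carries at least a fraction $1/b$ of $\sum_{u=t_0}^t\log g_u$. Enlarge the set of its bad times to a maximal set $\{u_1<\dots<u_k\}$ of bad times in $[t_0,t]$ with gaps at least $b$. Then

$$\prod_{u=s}^tg_u^2\le\prod_{l=1}^kw_{u_l}.$$

Any $b$ consecutive integers in $[t_0,t]$ include a bad time. Maximality therefore gives

$$0\le u_1-t_0<b,\qquad b\le u_{l+1}-u_l\le3b-2,\qquad0\le t-u_k<b.$$

For given $t_0$ and $k$, there are at most $b^2(2b)^{k-1}$ such choices of $(u_1,\dots,u_k,t)$. Each has $t-s+1\le3bk$.

*Step 3: expectations.* Fix one such choice, and suppose first that $t_0>b$. Take

$$V=q_s+\sum_{j=s+1}^t(y_j^{\mathrm T}h_s)^2.$$

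The windows ending at $u_1,\dots,u_k$ are disjoint and contain only samples after time $s$. Moreover, $y_s$ is independent of $h_s$, so for $j>s$,

$$\mathrm E(y_j^{\mathrm T}h_s)^2=\mathrm E(y_s^{\mathrm T}h_s)^2\le\mathrm Eq_s.$$

Conditioning on the samples up to time $s$, and on $z_j$ in the $j$th term, yields

$$\mathrm E\Big[V\prod_lw_{u_l}\Big]\le3bk\,\pi_0^k\,\mathrm Eq_s.$$

If $t_0\le b$, take $V=2b\|h\|^2$. The same bound then holds with $\|h\|^2$ in place of $\mathrm Eq_s$.

Summing (6) over all choices gives

$$2b\sum_{t\le n}\mathrm E[q_t\mathbf 1\{t\text{ bad}\}]\le\Gamma\Big(b\|h\|^2+\sum_{s\le n}\mathrm Eq_s\Big),\qquad\Gamma=216b^6\pi_0\sum_{k\ge1}k^3(2b\pi_0)^{k-1}\le\frac1{2b}.$$

By (5),

$$\mathrm E\|h_{n+1}\|^2+\frac1{2b}\sum_{t\le n}\mathrm Eq_t\le\frac32\|h\|^2.$$

Finally, $\mathrm Eq_t\ge\mathrm E(y_t^{\mathrm T}h_t)^2\ge(\mu/b)\lambda_{\min}(R_P)\mathrm E\|h_t\|^2$. Hence $\mathrm E\|h_t\|^2\to0$ for every $h$. □

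### C. Second-Order Analysis for a Given Feature Law

From (2), $2/(\alpha+\sigma\kappa)\le\mu_\infty\le2/(\alpha+\sigma\lambda)$. We first show that an optimal law in (2) has a spectral gap that does not depend on $D$. This gap will keep the unstable direction fixed.

**Lemma 3.** The infimum in (2) is attained. For a minimizer $Q$, let $r\ge r_2$ be the two largest eigenvalues of $R_Q$, with $r_2=0$ if $D=1$. Let $v$ be a unit eigenvector for $r$, and put

$$\xi=(v^{\mathrm T}z)^2,\qquad g=e^{\mathrm{KL}(Q\|P)/2},\qquad\theta=2\mu_\infty\sigma/g,\qquad x=\theta r.$$

Then $dQ/dP=e^{\theta\xi}/Z$ for a constant $Z$, and

$$r\ge\lambda,\qquad0<x\le4,\qquad r-r_2\ge xr/322.$$

*Proof.* The laws on the closed ball form a weakly compact set, and the objective is lower semicontinuous. So a minimizer exists.

Write $\mathcal K=\mathrm{KL}(Q\|P)$ and $\varphi(s)=((1+e^{s/2})/\mu_\infty-\alpha)/\sigma$. Every law $Q'$ satisfies

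$$\lambda(Q')\le\varphi(\mathrm{KL}(Q'\|P)),\tag{7}$$

with equality at $Q$. Also $\varphi'(\mathcal K)=1/\theta$ and $\varphi''(\mathcal K)=1/(2\theta)$.

Apply (7) to $(1-t)Q+tQ'$, use convexity of relative entropy, and differentiate at $t=0$. This gives $\theta(\mathrm E_{Q'}\xi-r)\le\mathrm{KL}(Q'\|P)-\mathcal K$. Thus $Q$ maximizes $\theta\mathrm E_{Q'}\xi-\mathrm{KL}(Q'\|P)$. The unique maximizer of this functional is the stated exponential tilt, and $\log Z=x-\mathcal K\ge0$.

Equality in (7) gives $x\le2(1+g)/g\le4$. Taking $Q'=P$ gives $\theta(r-\lambda)\ge2(1-e^{-\mathcal K/2})\ge0$.

If $\mathcal K\ge x/2$, the last inequality yields $r-\lambda\ge(1-e^{-1})r/2$. If $\mathcal K<x/2$, then $r-\lambda/Z\ge r(1-e^{-x/2})$. In both cases,

$$r-\lambda/Z\ge xr/14.\tag{8}$$

The gap bound is immediate for $D=1$. Otherwise, let $w\perp v$ be a unit eigenvector for $r_2$. Put

$$\zeta=(v^{\mathrm T}z)(w^{\mathrm T}z),\qquad T=\mathrm E_Q\frac{\zeta^2}{1+\theta\xi}.$$

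We have $\mathrm E_Q[(w^{\mathrm T}z)^2e^{-\theta\xi}]\le\lambda/Z$, and $1-e^{-s}\le2s/(1+s)$ for $s\ge0$. Therefore

$$r_2-\lambda/Z\le2\theta T.\tag{9}$$

Let $f$ be $\zeta/(1+\theta\xi)$ minus its $Q$-mean, and let $a=\mathrm E_Q[f\xi]$. Since $\mathrm E_Q\zeta=0$, we have $\mathrm E_Q[f\zeta]=T$. Also $\mathrm E_Qf^2\le T$. By Cauchy–Schwarz, $|a|\le\sqrt{Tr/\theta}+r\sqrt T$, so $\theta^2a^2\le2(x+x^2)T\le40T$.

For small $t$, let $dQ_t=(1+tf)\,dQ$. Then, up to terms of order $t^3$,

$$\mathrm{KL}(Q_t\|P)=\mathcal K+t\theta a+\tfrac12t^2\mathrm E_Qf^2.$$

To the same order, the right side of (7) at $Q_t$ is at most $r+ta+10.5\,t^2T/\theta$. The Rayleigh quotient of $R_{Q_t}$ at $v+(11t/\theta)w$ is

$$r+ta+t^2\big(22T/\theta-121(r-r_2)/\theta^2\big).$$

Comparing the coefficients of $t^2$ gives $\theta T\le11(r-r_2)$. With (8) and (9), we conclude that $xr/14\le23(r-r_2)$. □

**Theorem 2.** Let

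$$\varepsilon=\sqrt{\mu_\infty(\alpha+\sigma\kappa)\,\frac{\log b}{b}}.$$

There are universal constants $c,C>0$ such that the following statements hold whenever $\varepsilon\le c$.

1. The MGKRG is stable for $0<\mu\le(1-C\varepsilon)\mu_\infty$.
2. It diverges for every $\mu\ge(1+C\varepsilon^{2/3})\mu_\infty$.
3. If $\alpha\le\sigma\lambda$, it diverges for every $\mu\ge(1+C\varepsilon)\mu_\infty$.

In particular, the critical step size tends to $\mu_\infty$ as $b\to\infty$.

*Proof.* We use repeatedly that $2\log b/b\le\varepsilon^2$.

*Step 1: one direction.* Let $F(s)=(\mu_\infty(\alpha+\sigma s)-1)_+$. For a unit vector $u$, let $X_u=u^{\mathrm T}R_bu$. We claim that

$$\Pr\{F(X_u)^{2b}\ge y\}\le1/y\qquad(y\ge1).\tag{10}$$

We use Csiszár's conditioning argument [13]. Suppose the event has probability $p_0>0$, and let $Q$ be the common law of the samples conditioned on it. Superadditivity of relative entropy gives $b\,\mathrm{KL}(Q\|P)\le-\log p_0$. By (2),

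$$e^{\mathrm{KL}(Q\|P)/2}\ge\mu_\infty(\alpha+\sigma\lambda(Q))-1\ge y^{1/(2b)}.$$

These two inequalities prove (10).

*Step 2: few directions suffice.* We use a variant of Maurey's sampling argument [14]. Let $m=\lceil b\varepsilon/\log b\rceil$ and $p=m/b$. Then $p\log b\le2\varepsilon$ and $\mu_\infty\sigma\kappa/(pb)\le\varepsilon$.

For $J\subset\{1,\dots,b\}$ with $|J|=m$, let $V_J=\mathrm{span}\{z_j:j\in J\}$. Let $s'$ be the maximum of $\sum_{j\notin J}(u^{\mathrm T}z_j)^2$ over all such $J$ and all unit $u\in V_J$. Empty maxima are zero.

Put $s=b\lambda_{\max}(R_b)$. Choose a unit vector $a\in\mathbb R^b$ with $\|\sum_ja_jz_j\|^2=s$, and let $d=\sum_ja_j^2\|z_j\|^2\le\min(s,\kappa)$. With the samples fixed, draw $J$ uniformly, and set $U=\sum_{j\in J}a_jz_j$ and $U'=\sum_{j\notin J}a_jz_j$. Then

$$\mathrm E_J[U^{\mathrm T}U']\ge p(1-p)(s-d),\qquad\mathrm E_J\|U\|^2\le p\kappa+p^2(s-d),\qquad U^{\mathrm T}U'\le\sqrt{s'}\,\|U\|.$$

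It follows that

$$s'\ge(1-p)^2\frac{(s-d)^2}{s-d+\kappa/p}\ge(1-p)^2(s-2\kappa/p).$$

For each $J$, choose a $\sqrt p$-net of the unit sphere of $V_J$ with at most $(3/\sqrt p)^m$ points. Choose it as a measurable function of $(z_j)_{j\in J}$. Let $X^*$ be the maximum of $b^{-1}\sum_{j\notin J}(u^{\mathrm T}z_j)^2$ over all $J$ and all net points $u$. Restricting to the net loses at most a factor $1-p$, so

$$\lambda_{\max}(R_b)\le(1-p)^{-3}X^*+2\kappa/(pb).\tag{11}$$

There are at most $b^{4m}$ pairs $(J,u)$. Each $u$ is independent of the samples outside $J$, so (10) applies conditionally to each pair. Since $F(X^*)\le b$, a union bound and integration give

$$\mathrm EF(X^*)^{2b}\le1+2b^{4m+1}\log b\le b^{8m}.$$

*Step 3: stability.* Let $\mu\le(1-C\varepsilon)\mu_\infty$ and $\chi=\mu/(\mu_\infty(1-p)^3)$. For $C$ large enough,

$$\chi\le1-3\varepsilon\qquad\text{and}\qquad\chi\le b^{-4p}(4b)^{-7/(2b)}.$$

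Replacing the first sample by a fixed $z$ raises $\lambda_{\max}(R_b)$ by at most $\kappa/b$. By (11), the window with this replacement satisfies

$$m_b-1\le\chi(F(X^*)+1)-1+3\varepsilon\le\chi F(X^*).$$

Hence (4) holds, which proves statement 1.

*Step 4: a persistent atypical event.* Take $Q,r,v,g,\theta,x$ from Lemma 3, and set $\Delta=4\sqrt{\kappa r\log b/b}$. Then

$$(\Delta/r)^2\le32\varepsilon^2/x,\qquad\theta\Delta\le12\varepsilon,\qquad\mu_\infty\sigma\Delta\le6\varepsilon g.$$

Suppose for now that $x^3\ge C_0\varepsilon^2$, where $C_0=288\cdot322^2$. Lemma 3 then gives $3\Delta\le r-r_2$. In particular, $\Delta\le r$ and $\kappa/r\le b/(16\log b)$.

We use the intrinsic-dimension Bernstein inequality [15, Thm. 7.7.1]. Let $X_j$ be independent, centered, symmetric matrices with $\|X_j\|\le\kappa$ and $\sum_j\mathrm EX_j^2\preceq W$. For $s\ge\sqrt{\|W\|}+\kappa/3$,

$$\Pr\Big\{\Big\|\sum_jX_j\Big\|\ge s\Big\}\le\frac{8\,\mathrm{tr}\,W}{\|W\|}\exp\Big(-\frac{s^2}{2\|W\|+2\kappa s/3}\Big).$$

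Let the samples be i.i.d. with law $Q$, and take $X_j=z_jz_j^{\mathrm T}-R_Q$, $W=b\kappa R_Q$ and $s=b\Delta$. This gives

$$\Pr\nolimits_Q\{\|R_t-R_Q\|>\Delta\}\le8(\kappa/r)b^{-6}\le1/(6b).$$

Each of these events is independent of the family of all the others, apart from at most $2b-2$ of them. The local lemma [16, Lemma 5.1.1] states that $n$ events of probability at most $y(1-y)^d$, with dependency degree at most $d$, all fail with probability at least $(1-y)^n$. With $y=1/(2b)$, the event

$$\mathcal G_n=\{\|R_t-R_Q\|\le\Delta\text{ for }1\le t\le n\}$$

satisfies $\Pr_Q(\mathcal G_n)\ge(1-1/(2b))^n$.

If $n\equiv1\pmod b$, the $n+b-1$ samples split into disjoint windows. On $\mathcal G_n$, the average of $\xi$ over these samples is therefore at most $r+\Delta$. Changing the measure back to $P$ yields

$$\Pr\nolimits_P(\mathcal G_n)\ge\Big(1-\frac1{2b}\Big)^n\big(g^2e^{12\varepsilon}\big)^{-(n+b-1)}.\tag{12}$$

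The events $\mathcal G_n$ decrease, so the same exponential rate holds for all $n$.

*Step 5: divergence.* Let $\mu=(1+\eta)\mu_\infty$ with $\eta\ge C\varepsilon$. Put $\gamma=\mu(\alpha+\sigma r)-1$ and $\omega=\mu\sigma\Delta$. For $C$ large enough,

$$\gamma-3\omega\ge(1+\eta)(1-18\varepsilon)g\ge(1+\varepsilon)e^{6\varepsilon}g.\tag{13}$$

The matrix $\bar A=I-\mu(\alpha I+\sigma R_Q)$ satisfies $\bar Av=-\gamma v$. Its norm on $v^\perp$ is at most

$$\max\{1,\gamma-\mu\sigma(r-r_2)\}\le\gamma-3\omega.$$

On $\mathcal G_n$ we have $\|A_t-\bar A\|\le\omega$. Let $h_\perp$ denote the component of $h$ orthogonal to $v$. If $\|h_\perp\|\le|v^{\mathrm T}h|$, then

$$|v^{\mathrm T}A_th|\ge(\gamma-\sqrt2\,\omega)|v^{\mathrm T}h|\ge\|(A_th)_\perp\|.$$

This cone is therefore invariant, and $\|\Phi_nv\|\ge(\gamma-3\omega)^n$ on $\mathcal G_n$. By (12) and (13), $\mathrm E\|\Phi_nv\|^2$ grows by at least the factor $(1+\varepsilon)^2(1-1/(2b))>1$ per step.

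It remains to treat the case $x^3<C_0\varepsilon^2$. For small $c$ we then have $x<1$, and

$$\mu_\infty\alpha=1+g(1-x/2)\ge2-x/2.$$

So $\mu\ge(1+C\varepsilon^{2/3})\mu_\infty$ implies $\mu\alpha>2$, and $\|A_th\|\ge(\mu\alpha-1)\|h\|$ for all $h$. This proves statement 2.

If $\alpha\le\sigma\lambda$, then $\alpha\le\sigma r$, and so $x\ge(1+g)/g>1$. The last case cannot occur, which proves statement 3. □

*Remark 2.* If $\mu_\infty=2/(\alpha+\sigma\lambda)$, then $P$ is a minimizer in (2). By Lemma 3, $(v^{\mathrm T}z)^2$ is then almost surely constant for each top eigenvector $v$ of $R_P$. For every other law, the long-window limit lies strictly below the limit for large independent batches.

### D. Second-Order Analysis from the Largest Eigenvalue

We now seek the best condition that, like (1), can be evaluated without knowing $P$. Let $B$ be binomial with parameters $b-1$ and $\rho$.

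The next lemma is a matrix version of the binomial comparisons of Bentkus [17]. Boedihardjo [18] proved the extremality of scalar Bernoulli matrices for integer trace moments. We need truncated powers and a bound free of $D$.

**Lemma 4.** Let $f\ge0$ be nondecreasing, convex and $C^2$, with $f''$ convex. Let $x_1$ be fixed and let $x_2,\dots,x_b$ be independent. Assume $\|x_j\|\le1$ for all $j$, and $\mathrm E[x_jx_j^{\mathrm T}]\preceq\rho I$ for $j\ge2$. Then $S=\sum_jx_jx_j^{\mathrm T}$ satisfies

$$\mathrm Ef(\lambda_{\max}(S))\le b\,\mathrm Ef(1+B).$$

*Proof.* Let $Y\succeq0$, let $u$ be a unit vector, and let $Y_s=Y+tuu^{\mathrm T}+s(I-uu^{\mathrm T})$. Let $y_i$ be the eigenvalues of $Y_s$, and $u_i$ the coordinates of $u$ in its eigenbasis. Write $f'[\cdot,\cdot]$ for the divided difference of $f'$. The derivative formula for matrix functions gives

$$\frac{d}{ds}u^{\mathrm T}f'(Y_s)u=\sum_{i,j}u_i^2u_j^2\Big(\frac{f''(y_i)+f''(y_j)}2-f'[y_i,y_j]\Big).$$

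Each term is nonnegative because $f''$ is convex. Comparing $s=0$ with $s=t$ gives

$$u^{\mathrm T}f'(Y+tuu^{\mathrm T})u\le u^{\mathrm T}f'(Y+tI)u.$$

For $x=\|x\|u$ with $\|x\|\le1$, integrate over $0\le t\le\|x\|^2$ and use convexity of $f$. With $f^\sharp(s)=f(s+1)-f(s)$, the result is

$$\mathrm{tr}f(Y+xx^{\mathrm T})-\mathrm{tr}f(Y)\le x^{\mathrm T}f^\sharp(Y)x.\tag{14}$$

Let $B_i$ be binomial with parameters $i$ and $\rho$, and set $f_i(s)=\mathrm Ef(s+B_i)$. Each $f_i$ satisfies the hypotheses on $f$, and $f_{i+1}=f_i+\rho f_i^\sharp$. Put $\mathcal T_i(Y)=\mathrm{tr}[f_i(Y)-f_i(0)I]$. The function $f_i^\sharp$ is nonnegative and nondecreasing, so (14) gives, for $j\ge2$,

$$\mathrm E\,\mathcal T_i(Y+x_jx_j^{\mathrm T})\le\mathcal T_i(Y)+\rho\,\mathrm{tr}[f_i^\sharp(Y)-f_i^\sharp(0)I]+f_i^\sharp(0)=\mathcal T_{i+1}(Y)+f_i^\sharp(0).$$

Apply this to $x_b,\dots,x_2$ in turn, and use $\mathcal T_{b-1}(x_1x_1^{\mathrm T})\le f_{b-1}^\sharp(0)$. We obtain

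$$\mathrm E\,\mathcal T_0(S)\le\sum_{i=0}^{b-1}f_i^\sharp(0)\le b\,(\mathrm Ef(1+B)-f(0)).$$

Since $f(\lambda_{\max}(S))\le f(0)+\mathcal T_0(S)$, the lemma follows. □

Define

$$\mu_b=\min_{1\le k\le b}\frac{1+G_k}{\alpha+\sigma\kappa k/b},\qquad G_k=\big[(3b)^9\Pr\{B=k-1\}\big]^{-1/(2b)},\tag{15}$$

where $G_k=\infty$ if the probability is zero.

**Theorem 3.**

1. For every $b\ge2$, every $D$ and every law $P$, the MGKRG is stable for $0<\mu\le\mu_b$.
2. Let $b$ exceed a universal constant, let $0<\rho<1$, and suppose that $\alpha=0$ or $\rho\ge b^{-1/2}$. For the law $P_\rho$, the MGKRG diverges for some $\mu\le(1+C\sqrt{\log b/b})\,\mu_b$.

*Proof.* Apply Lemma 4 with $x_j=z_j/\sqrt\kappa$ and $f(s)=(\mu(\alpha+\sigma\kappa s/b)-1)_+^{2b}$. For $\mu\le\mu_b$, each term $\Pr\{B=k-1\}f(k)$ is at most $(3b)^{-9}$. The left side of (4) is therefore at most $b^2(3b)^{-9}\le(4b)^{-7}$. This proves statement 1.

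For statement 2, put $\delta=\sqrt{\log b/b}$. Let $k$ attain the minimum in (15), and write $G=G_k$. The mode $\lfloor b\rho\rfloor$ of $B$ has probability at least $1/b$. Comparing $k$ with the index $\lfloor b\rho\rfloor+1$ shows that

$$k>b\rho,\qquad G\le2b.$$

We take $\mu=(1+\eta)\mu_b$ with $C_1\delta\le\eta\le2C_1\delta$, for a large universal $C_1$.

*Case 1: $k>1/\delta$.* This case always applies when $\rho\ge b^{-1/2}$. Let $q=(k-1)/(b-1)$, and divide the samples into blocks of length $m=\lceil b\delta\rceil$. Require the $i$th block to contain exactly $j_i=\lfloor iqm\rfloor-\lfloor(i-1)qm\rfloor$ nonzero samples.

Let $\mathcal H$ denote binary entropy and $\mathrm{kl}$ binary relative entropy. Since $|j_i-qm|\le1$, the standard binomial estimate gives

$$\log\binom m{j_i}\ge m\mathcal H(q)-O(\log m).$$

The total count in the first $N$ blocks is within one of $Nqm$. So the requirement holds up to time $n$ with probability at least $\exp(-n(\mathrm{kl}(q\|\rho)+O(\delta)))$, up to a factor independent of $n$.

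Using $\Pr\{B=k-1\}\le e^{-(b-1)\mathrm{kl}(q\|\rho)}$ and $G\le2b$, we obtain

$$e^{\mathrm{kl}(q\|\rho)/2}\le\big((3b)^{9/(2b)}G\big)^{b/(b-1)}\le(1+O(\delta))G.$$

On the required event, every window contains at least $q(b-2m)-1\ge(1-O(\delta))k$ nonzero samples. Hence $|A_t|\ge(1+\eta)(1-O(\delta))G$. For large $C_1$, the growth of $\Phi_n^2$ outweighs the decay of the probability, and the recursion diverges.

*Case 2: $k\le1/\delta$ and $\alpha=0$.* Here $\rho<k/b\le1/2$. Let $\tau=\mu\sigma\kappa/b$, and choose $\eta$ so that $|1-\tau j|\ge b^{-2}$ for $1\le j\le k$. This is possible because the excluded values of $\log\mu$ have measure at most $3k/b^2$.

Condition on $z_{2-b}=\dots=z_0=0$. Consider continuations formed from two words. The first is a single zero. The second is $k$ nonzero samples followed by $b$ zeros. Each word leaves the window empty.

Weight each word by its probability times the product of its factors $A_t^2$. The weights are $1-\rho$ and

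$$W=\rho^k(1-\rho)^b(\tau k-1)^{2(b-k+1)}\prod_{j=1}^{k-1}(1-\tau j)^4.$$

We have $\tau k-1\ge(1+\eta)G$. Also,

$$(3b)^{-9}G^{-2b}=\Pr\{B=k-1\}\le(2b)^k\rho^{k-1}(1-\rho)^b.$$

Together with $G\le2b$, these give $W/\rho\ge(1+\eta)^bb^{-O(k)}$. Since $k\log b\le b\delta$, a large $C_1$ ensures $W>\rho$.

The contribution $a_n$ of these continuations to $\mathrm E\Phi_n^2$ satisfies

$$a_n=(1-\rho)a_{n-1}+Wa_{n-k-b}.$$

The coefficients are positive and sum to more than one, so $a_n$ grows exponentially. □

**Corollary 1.** Let $\alpha=0$ and $\Lambda=\log(\kappa/\lambda)$. Suppose $\Lambda\to\infty$ and $b/\Lambda\to\infty$. The infimum of the critical step size, over all dimensions and all laws with the given $\kappa$ and $\lambda$, is

$$(1+o(1))\,c_*\frac{\Lambda}{\sigma\kappa},\qquad c_*=\min_{x>0}\frac{1+e^{x/2}}x\approx1.80.$$

*Proof.* By Theorem 3, the infimum is $(1+o(1))\mu_b$. Put $x=k\Lambda/b$, so that $\sigma\kappa\mu_b/\Lambda=\min_k(1+G_k)/x$. Uniformly in $k$,

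$$\frac1b\log\binom{b-1}{k-1}\le\frac x\Lambda\log\frac{e\Lambda}x=o(1+x).$$

Hence $2\log G_k=x+o(1+x)$. The values of $x$ form a grid in $(0,\Lambda]$ with mesh $\Lambda/b\to0$, and the claim follows. □

## IV. Discussion on Applicability

The loss caused by overlap also occurs with ordinary Gaussian-kernel features. Let $\alpha=0$, and let the input be uniform on $N\ge100$ widely separated points. For large $D$, the law of large numbers shows that their RFF Gram matrix is within $1/2$ of the identity in spectral norm, with probability close to one. Then $\lambda\le3/(2N)$.

Let $Q$ be the mixture of $P$ with a point mass of weight $2/\log N$ at one of the feature vectors. Then $\mathrm{KL}(Q\|P)\le2$ and $\lambda(Q)\ge1/\log N$, so $\mu_\infty\le(1+e)\log N/\sigma$. By Theorem 2, the MGKRG diverges at $\mu=4\log N/\sigma$ for all sufficiently long windows. The mean-square condition in (1) admits every $\mu<2N/(3\sigma)$. Its conclusion therefore does not survive the removal of the approximations in [1].

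Condition (15) is easy to evaluate. For $b=50$, $\rho=0.01$ and $\alpha=0$, it certifies $\mu\sigma\kappa\le4.6$, compared with the elementary bound $\mu\sigma\kappa<2$. For very short windows, or $\rho$ near one, the elementary bound can be the larger of the two.

The results have three limitations. First, **B1** is stronger than the wide-sense stationarity assumed in [1]. Stationarity alone is not enough: the sequence $z_n\equiv z_1$ with law $P_\rho$ diverges for every $\mu>2/(\alpha+\sigma\kappa)$. Second, sharpness is asymptotic in $b$, and the universal constants in Theorem 2 are not optimized. We do not determine the exact threshold for a fixed short window. Third, Lemma 1 establishes a steady state but does not evaluate its bias.

## V. Conclusion

This paper analyzed the sliding-window MGKRG with i.i.d. samples and bounded features, without the independence and small-step approximations. As the window grows, the critical step size converges to the relative-entropy expression (2), at a rate independent of the dimension. The explicit condition (15) holds for every window length $b\ge2$, and is asymptotically optimal in the absence of ridge regularization. In that case, for small $\lambda$ and long windows, the step size that can be guaranteed grows only logarithmically in $1/\lambda$.
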